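# Nearly Tight Generalization Bounds for Combining Preferences with Positive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

RankBoost builds a ranking as a weighted sum of thresholded features. Its authors observed that it resists overfitting when each threshold must keep a positive cumulative weight. We ask how much protection this sign constraint gives by itself, with no margin and no limit on the number of rounds. The constrained class has infinite VC-dimension even for two features. Nevertheless, we prove that if the $n$ features are independent within each class, then training and test ranking loss agree to within $\epsilon$, uniformly over the class, after $(n\log n)/\epsilon^2$ examples, up to a power of $\log(1/\epsilon)$. We also prove that this many are necessary. The upper bound extends to features with arbitrarily dependent hidden grades, and to any distribution on a cube perturbed by Gaussian noise. If we assume only that no feature is too predictable from the others, the answer becomes $n^2/\epsilon^2$, again up to a power of $\log(1/\epsilon)$.

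## 1. Introduction

Suppose that a meta-search engine merges the lists returned by $n$ search strategies. Each strategy awards a page some points according to the page's position, and pages are sorted by total points. The points are learned from examples. If they are unrestricted, the engine can memorize its training set, for instance by rewarding position 17 and punishing position 16. An obvious remedy is to require that a better position never earn fewer points.

Freund, Iyer, Schapire and Singer (2003) built this remedy into RankBoost, through a weak learner called WeakLearn.cum that keeps the cumulative weight of every threshold positive. In their experiments, which ran for up to 1000 rounds, the constrained algorithm resisted overfitting and the unconstrained one did not. Their generalization bound does not explain this, since it ignores the signs of the weights and grows with the number of rounds.

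In this paper, we determine how many examples the sign constraint requires when it is the only regularizer. The table gives the sample sizes, up to constant factors, at which training and test loss agree to within $\epsilon$ for all constrained rankings at once.

| Features | Sufficient | Necessary |
|---|---|---|
| independent | $n\ln(n/\epsilon)\ln^4(1/\epsilon)/\epsilon^2$ | $n\ln n/\epsilon^2$ |
| independent given $K$-valued hidden grades | $Kn\ln(n/\epsilon)\,[\ln^4(1/\epsilon)/\epsilon^2+\ln(Kn)/\epsilon]$ | $Kn\ln n/\epsilon^2$ |
| conditional densities at most $K\ge2$ | $Kn^2\ln^3(1/\epsilon)/\epsilon^2$ | $Kn^2/\epsilon^2$ |

Thus, for independent features and fixed accuracy, fitting an arbitrary increasing function of each feature costs a factor $\Theta(\log n)$ more data than fitting one coefficient per feature.

Section 2 defines the models. In Section 3, we approximate any one constrained ranking by a step function with few steps. In Section 4, we show that these approximations are simultaneously accurate on the sample, which gives the main theorem. Section 5 treats bounded conditional densities, and Section 6 proves the lower bounds.

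Later generalization bounds for ranking depend on a combinatorial complexity that is unbounded here (Agarwal et al., 2005; Clémençon et al., 2008) or on a margin (Rudin and Schapire, 2009). Monotonicity without additivity is too weak: for $n\ge3$, the class of all monotone subsets of the cube converges at the rate $m^{-1/n}$ in the sample size $m$ (Han, 2021). Harms and Yoshida (2022) learn that class under product distributions with complexity exponential in $\sqrt n$, and Holzman, Moran and Shlimovich (2026) study uniform estimation for general classes on product spaces. Chen and Samworth (2016) prove consistency of maximum likelihood for monotone additive models. For two independent features, our problem is equivalent to up-right matching, whose rate is known exactly (Shor, 1986; Leighton and Shor, 1989). We know of no earlier bound for the present class that is nearly linear in $n$.

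Several ingredients of our proofs have precedents. Adaptive dyadic partitions go back to Birman and Solomjak (1967). Separating a few dominant coordinates from the rest is familiar for linear threshold functions (Servedio, 2007). Our small-ball estimate uses the smoothing argument of Bobkov and Chistyakov (2015), and Section 5 uses a grid argument like that of Harms and Yoshida. The main new step is a partition in which the rounding error at one level is paid for by anti-concentration at the next.

## 2. A Formal Framework for Monotone Rankings

We identify an instance with its vector $x\in(\mathbb R\cup\{\perp\})^n$ of ranking features, where $n\ge2$ and $\perp$ denotes abstention. A *monotone ranking* is a function
$$H(x)=\sum_{i=1}^n g_i(x_i),$$
where each $g_i$ is bounded and nondecreasing on $\mathbb R$, and $g_i(\perp)$ is arbitrary. No common bound is imposed. Let $\mathcal M$ be the class of these rankings. It contains every ranking that RankBoost produces with WeakLearn.cum, after any number of rounds.

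We use the bipartite model of Freund et al. The learner receives $m$ independent examples from each of two distributions $D_0$ and $D_1$. The test loss is
$$\mathrm{err}(H)=\mathrm E_{x\sim D_0,\,y\sim D_1}\Big[[\![H(x)>H(y)]\!]+\tfrac12[\![H(x)=H(y)]\!]\Big],$$
and $\widehat{\mathrm{err}}(H)$ is the corresponding average over the $m^2$ training pairs. We study
$$\mathrm{gap}_m=\mathrm E\sup_{H\in\mathcal M}|\widehat{\mathrm{err}}(H)-\mathrm{err}(H)|.$$
An expected supremum means the largest value attainable over countable subfamilies. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Let $\mathcal A$ be the family of sets $\{H>0\}$ with $H\in\mathcal M$. For a distribution $P$ with empirical measure $P_m$, let
$$\Delta_m(P)=\mathrm E\sup_{A\in\mathcal A}|P_m(A)-P(A)|.$$
Each set $\{H>\theta\}$ lies in $\mathcal A$, and $\{H\ge\theta\}$ is a pointwise limit of such sets. Replacing the two samples by their distributions one at a time, as Freund et al. do, therefore gives
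$$\mathrm{gap}_m\le\Delta_m(D_0)+\Delta_m(D_1).\tag{1}$$

### 2.1 Two Models of Dependence

Some assumption is needed. Suppose that $x_1$ is continuous and $x_2=-x_1$. Every step function of $x_1$ is a difference of nondecreasing functions, so it is a monotone ranking. Taking $D_0=D_1$ then gives $\mathrm{gap}_m=1/2$ for all $m$.

We call $P$ *$K$-graded* if there are distributions $\mu_{i,a}$ on $\mathbb R\cup\{\perp\}$, for $i\le n$ and $a\le K$, such that $x\sim P$ can be generated as follows. First draw hidden grades $z\in\{1,\dots,K\}^n$ from an *arbitrary* distribution. Then draw the $x_i\sim\mu_{i,z_i}$ independently. Product distributions are 1-graded. Mixtures of $K$ products and hidden Markov models with $K$ states are $K$-graded.

We call $P$ *$K$-spread* if there are distributions $\mu_i$ such that the conditional law of each $x_i$, given all other features, is at most $K\mu_i$.

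Our bounds also transfer to distributions near these models.

**Lemma 1** *If $Q\le\rho P$ for an integer $\rho$, then $\Delta_m(Q)\le8\rho\Delta_m(P)+4\rho/\sqrt m$. If $Q$ is within total variation distance $\epsilon$ of $P$, then $\Delta_m(Q)\le\Delta_m(P)+2\epsilon$.*

**Proof:** Let $\mathrm{Rad}_m(P)=\mathrm E\sup_A|\frac1m\sum_j\pm[\![x^j\in A]\!]|$, with independent random signs. The symmetrization inequalities give $\Delta_m\le2\,\mathrm{Rad}_m\le4\Delta_m+2/\sqrt m$. Write $P$ as a mixture in which $Q$ has weight $1/\rho$. Among $\rho m$ draws, at least $m$ come from $Q$ with probability at least $1/2$. By Jensen's inequality, deleting the other terms cannot increase the expected supremum. Hence $\mathrm{Rad}_m(Q)\le2\rho\,\mathrm{Rad}_{\rho m}(P)\le2\rho\,\mathrm{Rad}_m(P)$. The second claim follows by coupling the two samples. ■

## 3. An Algorithm for Approximating a Monotone Ranking

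In this section and the next, $P$ is $K$-graded. Using quantile functions, we represent an instance by a pair $(z,u)$. Given $z$, the $u_i$ are independent, equal to $\perp$ with probability $\mu_{i,z_i}(\perp)$, and otherwise uniform on $(0,1)$. A monotone ranking becomes
$$H=\sum_i g_{i,z_i}(u_i),$$
where each $g_{i,a}$ is bounded and nondecreasing on $(0,1)$. Fix $\delta\in(0,1/2]$, and put
$$L=16\ln(1/\delta),\quad N=\lceil L/\delta\rceil,\quad J=\lceil\log_2(n/\delta)\rceil,\quad q=KnJ,\quad d=qN.$$

### 3.1 The Partition

The *oscillation* of a function on an interval is its supremum minus its infimum there. We partition $(0,1)$ by the procedure in Figure 1, which is used only in the analysis.

> Algorithm **Refine**
>
> Given: a bounded nondecreasing function $g$ on $(0,1)$.
>
> Initialize: the current intervals are $2N$ equal parts of $(0,1)$.
>
> For $k=1,2,\ldots$:
> - Mark the $N$ current intervals on which $g$ has the largest oscillation, breaking ties arbitrarily.
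> - Let $\lambda_k$ be the smallest oscillation on a marked interval.
> - Declare the $N$ unmarked intervals to be the *cells of level $k$*.
> - Replace the current intervals by the $2N$ halves of the marked ones.

Figure 1: The partitioning algorithm.

The $N$ cells of level $k$ have equal lengths and total length $2^{-k}$.

**Lemma 2** *The oscillation of $g$ on a cell of level $k$ is at most $\lambda_k$. If $u$ is uniform on the union of the cells of level $k+1$, then $\Pr[g(u)\in I]\le4/N$ for every open interval $I$ of length $\lambda_k$.*

**Proof:** The first claim is immediate. If $g$ took values in $I$ on three intervals marked in round $k$, its oscillation on the middle one would be less than $\lambda_k$. So it takes such values on at most two marked intervals, and these contain at most four cells of level $k+1$. ■

We run Refine on every $g_{i,a}$, obtaining numbers $\lambda_{i,a,k}$. The *pieces* for $(i,a)$ are the cells of level at most $J$, the set $\{\perp\}$, and the *remainder*, which is the rest of $(0,1)$. All these pieces together form the *partition* of $H$. It has at most $2d$ pieces. As $H$ varies, at most $\binom{2N}{N}^q\le4^d$ partitions occur.

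Let $\bar H$ be obtained from $H$ by replacing each $g_{i,a}$ with its average $\bar g_{i,a}$ on each piece.

### 3.2 The Error of the Approximation

Fix $z$, and let $k_i$ be the level of $u_i$. Define
$$\Lambda_i=\lambda_{i,z_i,k_i}\ \text{ if }k_i\le J,\qquad \Lambda_i'=\lambda_{i,z_i,k_i-1}\ \text{ if }2\le k_i\le J+1.$$
In all other cases, including abstention, these variables are zero. Each level has half the probability of the previous one, so
$$\Pr[\Lambda_i'=t\mid z]=\tfrac12\Pr[\Lambda_i=t\mid z]\qquad\text{for all }t>0.\tag{2}$$
By Lemma 2, $\Lambda_i$ bounds the rounding error of feature $i$ outside the remainder, while $\Lambda'_i$ is a scale at which that feature is anti-concentrated. Equation (2) lets us compare the two. Let
$$s(z)=\min\Big\{t\ge0:\sum_i\Pr[\Lambda_i>t\mid z]\le L\Big\},\qquad v(z)^2=\sum_i\mathrm E\big[\min(\Lambda_i,s(z))^2\mid z\big].$$
If $s=0$, then $v=0$. If $s>0$, then $\sum_i\Pr[\Lambda_i\ge s\mid z]>L$, and hence $v^2\ge Ls^2$.

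At a given instance, call feature $i$ *heavy* if $\Lambda_i>s(z)$, and *light* otherwise. Let $H^+$ and $H^-$ be obtained from $\bar H$ by replacing each heavy term with the supremum and the infimum, respectively, of $g_{i,z_i}$ on its cell. Define the *residual*
$$R=\sum_{i\text{ light}}\big(g_{i,z_i}(u_i)-\bar g_{i,z_i}(u_i)\big).$$
Then
$$H^-\le\bar H\le H^+,\qquad H^-+R\le H\le H^++R.\tag{3}$$

Put $\gamma=\kappa\sqrt L\,v(z)$, where $\kappa\ge1$ is an absolute constant chosen in Lemma 5. Let $B_H$ be the set of instances satisfying at least one of these conditions:

- (B1) some $u_i$ lies in a remainder;
- (B2) $\sum_{i\text{ light}}\Lambda_i^2>2v^2$;
- (B3) $H^-\le\gamma$ and $H^+>-\gamma$.

Membership in $B_H$ depends only on $z$ and on the pieces containing the $u_i$. By (3),
$$[\![H>0]\!]=[\![\bar H>0]\!]\quad\text{at every instance outside }B_H\text{ with }|R|\le\gamma.\tag{4}$$

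**Lemma 3** *For every $H\in\mathcal M$, we have $\Pr[B_H]\le71\kappa\delta$.*

**Proof:** Condition on $z$ throughout. Condition (B1) has probability at most $n2^{-J}\le\delta$.

If $s=0$, then (B2) cannot hold. If $s>0$, the variables $\min(\Lambda_i,s)^2/s^2$ are independent, lie in $[0,1]$, and have total mean $v^2/s^2\ge L$. By Chernoff's bound, (B2) has probability at most $e^{-L/3}\le\delta$.

We next show that
$$\Pr[-2\gamma<H\le2\gamma]\le66\kappa\delta.\tag{5}$$
The event is empty if $s=0$, so suppose $s>0$. Let $a_i=\min(\Lambda_i',s)$ and $W^2=\sum_ia_i^2$. By (2), $\mathrm EW^2=v^2/2$, so Chernoff's bound gives $\Pr[W<v/2]\le e^{-L/16}=\delta$.

Condition on the levels and abstentions, and assume $W\ge v/2$. Let the $\xi_i$ be independent and uniform on $[-a_i/2,a_i/2]$. By Lemma 2, whenever $a_i>0$, the variable $(g_{i,z_i}(u_i)+\xi_i)/a_i$ has density at most $4/N$. We now use the following consequence of theorems of Rogozin and Ball (see Rudelson and Vershynin, 2015): if independent real variables $X_i$ have densities at most $M$, and $\sum_i\alpha_i^2=1$, then $\sum_i\alpha_iX_i$ has density at most $\sqrt2M$.

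It follows that $H+\sum_i\xi_i$ has density at most $4\sqrt2/(NW)$. The sum $\sum_i\xi_i$ is independent of $H$ and has variance $W^2/12$, so it lies in $[-W,W]$ with probability at least $11/12$. Thus the conditional probability that $|H|\le2\gamma$ is at most
$$\frac{12}{11}\cdot2(2\gamma+W)\cdot\frac{4\sqrt2}{NW}\le\frac{13(1+4\kappa\sqrt L)}N\le65\kappa\delta.$$
This proves (5).

We now handle the heavy features. Let $G^\pm=H^\pm+R$, which is $H$ with only the heavy terms rounded. Given the levels and abstentions, the set of heavy features is fixed. Let $h$ be its size. Move each heavy $u_i$ to the same position in the next cell of its level, cyclically. This map preserves the conditional distribution. Unless some heavy $u_i$ was in the last cell of its level, the new value of $H$ is at least the old value of $G^+$. The exception has probability at most $h/N$, and $\mathrm Eh\le L$. Hence $\Pr[G^+>t]\le\Pr[H>t]+\delta$ for every $t$. Since $G^+\ge H$, this and the symmetric argument give
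$$\Pr[H\le t<G^+]\le\delta,\qquad\Pr[G^-\le t<H]\le\delta.\tag{6}$$

Finally, condition on pieces for which (B1) and (B2) fail. If $s=0$, then $R=0$. Otherwise Hoeffding's inequality gives $\Pr[|R|>\gamma]\le2e^{-\kappa^2L}\le\delta$. When (B3) holds and $|R|\le\gamma$, we have $G^-\le2\gamma$ and $G^+>-2\gamma$. Then the event in (5) occurs, or $H\le-2\gamma<G^+$, or $G^-\le2\gamma<H$. Adding the probabilities proves the lemma. ■

## 4. Generalization Error

Lemma 3 concerns a fixed ranking. A learner chooses its ranking after seeing the data, and could make the rounding errors line up on the sample. We now show that this can happen on only a few points.

We use four standard facts.

- **(F1)** If $M\ge p$, then $M$ polynomials of degree at most two in $p$ real variables have at most $(16eM/p)^p$ sign vectors in $\{-,0,+\}^M$ (Warren's theorem; see Goldberg and Jerrum, 1995).
- **(F2)** Suppose a family of sets induces at most $S$ subsets on any $2m$ points. With probability at least $1-\beta$, all its members satisfy $P_m(B)\le2P(B)+4\ln(4S/\beta)/m$ (see Boucheron et al., 2005).
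- **(F3)** A family of VC-dimension $p\ge1$ has a $\delta$-cover of size $(C/\delta)^p$ in the distance $P_m(A\triangle A')$ (Haussler, 1995).
- **(F4)** Let $\epsilon\le1/2$ be a power of two, let $m\ge\epsilon^{-2}$, and let $V\ge1$. Suppose that for each power of two $\delta\in[\epsilon,1/2]$, with probability at least $1-2e^{-\delta m}$, the family $\mathcal A$ has a $C\delta$-cover of size $e^{V/\delta}$ in that distance. Then $\Delta_m(P)\le C\epsilon+C\ln(1/\epsilon)\sqrt{V/m}$.

Fact (F4) is symmetrization followed by chaining. Each of the $\log_2(1/\epsilon)$ links contributes at most $C\sqrt{\delta\cdot(V/\delta)/m}$, and the failure probabilities sum to at most $4\epsilon$.

Let $\Gamma=0$ if $K=1$, and $\Gamma=q\ln(mq)$ otherwise. In the next two lemmas we assume
$$\delta m\ge dL+\Gamma.\tag{7}$$

### 4.1 The Exceptional Sets

For $K>1$, the *type* of $H$ is the ordering, with ties, of zero and the $q$ numbers $\lambda_{i,a,k}$ with $k\le J$. For every $z$, the type determines which of these numbers equals $s(z)$ and which cells are heavy. It also expresses $v(z)^2$ as a fixed linear form in the $\lambda_{i,a,k}^2$. There are at most $(q+1)^{q+1}$ types.

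For $K=1$, there is only one $z$. The type then records only which of the $q$ triples $(i,1,k)$ are heavy, and we regard $v^2$ as an extra variable. In both cases there are at most $e^{C(d+\Gamma)}$ types.

**Lemma 4** *With probability at least $1-e^{-\delta m}$, every $H\in\mathcal M$ satisfies $P_m(B_H)\le C\kappa\delta$.*

**Proof:** Fix a partition and a type. Take as variables the infimum, supremum and average on each piece, the $q$ numbers $\lambda_{i,a,k}^2$, and, if $K=1$, the number $v^2$. There are at most $7d$ variables. At a given instance, the partition determines (B1). Conditions (B2) and (B3) are determined by the signs of the five polynomials
$$\sum_{i\text{ light}}\Lambda_i^2-2v^2,\qquad H^\pm,\qquad(H^\pm)^2-\kappa^2Lv^2.$$
Apply (F1) and sum over partitions and types. The number $S$ of subsets that the $B_H$ induce on $2m$ points satisfies
$$\ln S\le C\big(d\ln(em/d)+\Gamma\big)\le C\delta m,$$
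where we used (7) and $\ln(eL/\delta)\le L$. Now apply (F2) and Lemma 3. ■

### 4.2 The Residuals

**Lemma 5** *There is an absolute constant $\kappa$ such that, with probability at least $1-e^{-\delta m}$, every $H\in\mathcal M$ has $|R|>\gamma$ at fewer than $2\lceil\delta m\rceil$ sample points outside $B_H$.*

**Proof:** Let the sample points be $(z^j,u^j)$, and condition on all the $z^j$. Below, $b$ ranges over the $d$ cells of level at most $J$. If $b$ is a cell of level $k$ for $(i,a)$, put $\lambda_b=\lambda_{i,a,k}$. Write $j\in b$ if $z_i^j=a$ and $u_i^j\in b$, and in that case let $\tau_{jb}\in[0,1]$ be the relative position of $u_i^j$ in $b$.

Let $\psi_b$ be the function $(g_{i,a}-\bar g_{i,a})/\lambda_b$ on $b$, with its domain rescaled to the unit interval. Take $\psi_b=0$ if $\lambda_b=0$. This function is nondecreasing, has mean zero, and has oscillation at most one. Put $\eta_{jb}=\lambda_b/v(z^j)$ if $0<\lambda_b\le s(z^j)$, and $\eta_{jb}=0$ otherwise, so that $0\le\eta_{jb}\le1$.

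A point $j$ outside $B_H$ with $|R|>\gamma$ must have $v(z^j)>0$. At such a point,
$$\frac{R(z^j,u^j)}{v(z^j)}=\sum_{b:\,j\in b}\eta_{jb}\psi_b(\tau_{jb}),\qquad\sum_{b:\,j\in b}\eta_{jb}^2\le2.\tag{8}$$
Each sum has at most $n$ terms.

*Discretizing the coefficients.* We claim that there is a family $\mathcal W$ of at most $e^{C\Gamma}$ nonnegative arrays, depending only on the $z^j$, such that for each $H$ there are $w\in\mathcal W$ and numbers $\alpha_b\ge0$ with
$$\eta_{jb}-1/n\le\alpha_bw_{jb}\le\eta_{jb}.\tag{9}$$
Here $w_{jb}$ depends on $b$ only through $(i,a,k)$. If $K=1$, then $\eta_{jb}$ does not depend on $j$, and the single array $w_{jb}=1$ suffices. If $K>1$, take $\alpha_b=1$ and $w_{jb}=\lfloor n\eta_{jb}\rfloor/n$. Given the type, this array is determined by the signs of $n^2\lambda_b^2-t^2v(z^j)^2$ for $t=1,\dots,n$. These are $mqn$ linear forms in the $q$ variables $\lambda_{i,a,k}^2$. Since $n\le q$, the claim follows from (F1).

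*A statistic that does not depend on $H$.* Fix a partition, an array $w\in\mathcal W$, and a set $I$ of $r=\lceil\delta m\rceil$ sample indices. Define
$$\|w\|_b^2=\sum_{j\in I,\,j\in b}w_{jb}^2,\qquad Y_b=\frac1{\|w\|_b}\sup_{0\le t\le1}\Big|\sum_{j\in I,\,j\in b}w_{jb}\big([\![\tau_{jb}>t]\!]-(1-t)\big)\Big|,$$
with $Y_b=0$ if $\|w\|_b=0$. Given the pieces containing all the $u^j_i$, the $\tau_{jb}$ are independent and uniform. Hence the $Y_b$ are conditionally independent.

By symmetrization, $\mathrm Ee^{Y_b^2/16}\le\mathrm Ee^{M^2/4}$, where $M$ is the largest absolute partial sum of the numbers $\pm w_{jb}/\|w\|_b$, taken with random signs in decreasing order of $\tau_{jb}$. The inequalities of Lévy and Hoeffding give $\Pr[M>t]\le4e^{-t^2/2}$. Integrating, $\mathrm Ee^{Y_b^2/16}\le5$. Therefore
$$\Pr\Big[\sum_bY_b^2>16(d\ln5+t)\Big]\le e^{-t}.$$
By (7), the number of choices of partition, array and set is at most $4^de^{C\Gamma}(e/\delta)^r\le e^{CrL}$. So with probability at least $1-e^{-\delta m}$, all choices satisfy
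$$\sum_bY_b^2\le C_1rL,\tag{10}$$
where the absolute constant $C_1$ does not depend on $\kappa$.

*Conclusion.* Assume (10). Suppose that some $H$ has $R>\gamma$ on a set $I$ of $r$ points outside $B_H$, or has $R<-\gamma$ on such a set. Each $\psi_b$ is the integral of its centered superlevel indicators over a range of length at most one, so
$$\Big|\sum_{j\in I,\,j\in b}w_{jb}\psi_b(\tau_{jb})\Big|\le\|w\|_bY_b.$$
By (8) and (9), $\sum_b\alpha_b^2\|w\|_b^2\le2r$. Summing (8) over $I$ and applying (9) and the Cauchy–Schwarz inequality gives
$$\kappa\sqrt L\,r<r+\sum_b\alpha_b\|w\|_bY_b\le r+\sqrt{2r}\sqrt{C_1rL}.$$
This is false for $\kappa=1+\sqrt{2C_1}$. ■

### 4.3 The Main Bound

Combine (4) with Lemmas 4 and 5. With probability at least $1-2e^{-\delta m}$, every set $\{H>0\}$ differs from $\{\bar H>0\}$ on at most $C\delta m$ sample points. For a fixed partition, the sets $\{\bar H>0\}$ are halfspaces in at most $2d$ indicator variables. By (F3), $\mathcal A$ therefore has a $C\delta$-cover whose size has logarithm at most
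$$CdL\le CKn\ln(n/\delta)\ln^2(1/\delta)/\delta.$$

We may thus apply (F4) with $V=CKn\ln(n/\epsilon)\ln^2(1/\epsilon)$, provided that (7) holds for all $\delta\in[\epsilon,1/2]$. With $q$ evaluated at $\delta=\epsilon$, it is enough that $m\ge Cq\ln^2(1/\epsilon)/\epsilon^2$ and, when $K>1$, that $m\ge C(q/\epsilon)\ln(Kn/\epsilon)$. The last term in (F4) is at most $C\epsilon$ once $m\ge V\ln^2(1/\epsilon)/\epsilon^2$. Rescaling $\epsilon$ by a constant and using (1), we obtain our main theorem.

**Theorem 6** *Let $0<\epsilon\le1/2$, and suppose that*
$$m\ge CKn\ln\frac n\epsilon\left(\frac{\ln^4(1/\epsilon)}{\epsilon^2}+[\![K>1]\!]\,\frac{\ln(Kn)}\epsilon\right).$$
*Then $\Delta_m(P)\le\epsilon/2$ for every $K$-graded $P$. In particular, $\mathrm{gap}_m\le\epsilon$ whenever $D_0$ and $D_1$ are $K$-graded.*

Let $H_T$ be the ranking after $T$ rounds of RankBoost with WeakLearn.cum. Freund et al. bound its training loss by the product of the algorithm's normalization factors $Z_t$. Under the hypotheses of Theorem 6, McDiarmid's inequality now shows that with probability at least $1-\beta$,
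$$\mathrm{err}(H_T)\le\prod_{t=1}^TZ_t+\epsilon+\sqrt{\frac{\ln(1/\beta)}m}\qquad\text{for all }T\text{ simultaneously.}$$

The theorem also covers arbitrary dependence once some noise is present. Appendix A proves the following consequence.

**Corollary 7** *Suppose that each of $D_0$ and $D_1$ is obtained from an arbitrary distribution on $[0,1]^n$ by adding independent $N(0,\sigma^2)$ noise to each feature, where $0<\sigma\le1$. Then $\mathrm{gap}_m\le\epsilon$ once $m\ge\frac{n}{\sigma\epsilon^2}\,\mathrm{polylog}\frac n{\sigma\epsilon}$.*

## 5. Features with Bounded Conditional Densities

For spread distributions, a fixed grid suffices, at the cost of an extra factor of about $n$.

**Theorem 8** *Let $0<\epsilon\le1/2$ and $m\ge CKn^2\ln^3(1/\epsilon)/\epsilon^2$. Then $\Delta_m(P)\le\epsilon/2$ for every $K$-spread $P$. In particular, $\mathrm{gap}_m\le\epsilon$ whenever $D_0$ and $D_1$ are $K$-spread.*

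**Proof:** Replace each real $x_i$ by its quantile $u_i$ under $\mu_i(\cdot\mid\mathbb R)$, spreading atoms uniformly with fresh randomness. Then $H$ is a monotone ranking of $u$. Given the other coordinates, $u_i$ lies in any interval of length $t$ with probability at most $Kt$. Extend the summands of $H$ monotonically from $(0,1)$ to $\mathbb R$.

Cut $(0,1)$ into $N=\lceil2Kn/\delta\rceil$ equal cells. Let $H^-$ and $H^+$ round every summand to its infimum and supremum on its cell. Suppose that $H^-\le0<H^+$. Move the real coordinates, one at a time, from $u_i-1/N$ to $u_i+1/N$. At some step $i$ the score becomes positive. Given the other coordinates, this confines $u_i$ to an interval of length $2/N$. Hence $\Pr[H^-\le0<H^+]\le2Kn/N\le\delta$.

The sets $\{H^-\le0<H^+\}$ are differences of two halfspaces in $d=n(N+1)$ indicator variables. If $\delta m\ge16d\ln(1/\delta)$, then by (F1) and (F2) they all have empirical measure at most $C\delta$, with probability at least $1-e^{-\delta m}$. Covering the sets $\{H^->0\}$ by (F3), we can apply (F4) with $V=CKn^2\ln(1/\epsilon)$. Rescaling $\epsilon$ completes the proof. ■

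## 6. Lower Bounds

We now show that the factors $n\ln n$ and $n^2$ are both necessary. They are also necessary for every learning algorithm, once we allow the bounded reweightings that Lemma 1 adds to our upper bounds.

**Theorem 9** *Let $n$ be sufficiently large. For each integer $K\ge1$ there is a $K$-graded $P$ for which the following statements hold with $\nu=Kn\ln n$. For each $K\ge2$ there is a $K$-spread $P$ for which they hold with $\nu=Kn^2$. Let $D_0=P$ and $m\ge1$.*

*(a) For every learning algorithm, whether or not its output is monotone, there is a $D_1\le2P$ for which its expected test loss exceeds $\inf_{\mathcal M}\mathrm{err}$ by at least $c\min(1,\sqrt{\nu/m})$.*

*(b) There is a product distribution $D_1$ for which $\mathrm{gap}_m\ge\Delta_m(P)\ge c\min(1,\sqrt{\nu/m})$.*

A *packing* is a subfamily of $\mathcal A$ with $P(A\setminus A')\ge c_0$ for all distinct members $A,A'$, where $c_0>0$ is an absolute constant. We first show that the theorem follows from a packing of size $e^{c\nu}$ for a distribution $P$ supported in a bounded box. We then construct the packings.

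### 6.1 From Packings to Lower Bounds

Suppose that the packing has size $e^p$, with $p\ge4$. Put $\beta=\min(1,\sqrt{p/m})$. For each member $A$, let $D^A$ have density $1+\beta([\![x\in A]\!]-P(A))$ with respect to $P$. Then $D^A\le2P$, and its relative entropy from $P$ is at most $\beta^2/4$. Choose $A$ uniformly and let $D_1=D^A$. By Fano's inequality, every attempt to identify $A$ from the sample fails with probability at least $1-(p/4+\ln2)/p\ge1/2$.

For any ranking $H$, antisymmetry gives
$$\mathrm{err}(H)=\frac12-\frac\beta2\,\mathrm E_{x,y\sim P}\big[\mathrm{sign}(H(y)-H(x))\,[\![y\in A,\ x\notin A]\!]\big].$$
The monotone ranking that defines $A$ is therefore optimal. The excess loss of $H$ is at least
$$\frac\beta2\Pr_{x,y\sim P}[y\in A,\ x\notin A,\ H(y)\le H(x)].$$
A pair with one point in $A\setminus A'$ and the other in $A'\setminus A$ contributes to this expression for $A$ or for $A'$. So the two excess losses sum to at least $\beta c_0^2/2$. An excess below $\beta c_0^2/4$ thus identifies $A$, and the average excess is at least $\beta c_0^2/8$. This proves (a).

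Minimizing the training loss over the rankings that define the packing gives expected excess at most $2\,\mathrm{gap}_m$. By (1) and Lemma 1, it follows that $\beta\le C(\Delta_m(P)+1/\sqrt m)$. A single member of the packing has probability in $[c_0,1-c_0]$, so $\Delta_m(P)\ge c/\sqrt m$. Hence $\Delta_m(P)\ge c\beta$.

Now let $D_1$ be uniform on a cube that lies below the box in the first coordinate and above it in the others. By changing the $g_i$ outside the box, we can make $H$ equal any constant $\theta$ on that cube. Letting $\theta\downarrow0$ shows that $\mathrm{gap}_m\ge\Delta_m(P)$. This proves (b).

### 6.2 A Packing for Graded Features

Call two words over a two-letter alphabet *crossing* if each of the two possible disagreements occurs in at least one eighth of the positions. By random choice and Hoeffding's inequality, there are $e^{c\ell}$ pairwise crossing words of any sufficiently large length $\ell$.

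First let $n'=n-1$ features be independent and uniform on $(0,1)$, and put $J=\lfloor\log_4n'\rfloor$. Divide $(0,1)$ into consecutive intervals $I_0,\dots,I_J$, where $|I_k|=4^{-k}$ for $k\ge1$. For $\omega\in\{1,2\}^{n'\times J}$, let $g_i$ be zero on $I_0$ and $\omega_{ik}2^k$ on $I_k$. This function is nondecreasing. Put
$$F_\omega=\frac1{\sqrt{n'J}}\sum_{i\le n'}\big(g_i(x_i)-\mathrm Eg_i\big).$$
Since $|I_0|\ge2/3$, a function that vanishes on $I_0$ has variance at least two thirds of its second moment. For crossing $\omega,\omega'$ and real $\alpha,\alpha'$, it follows that
$$\mathrm{Var}(\alpha F_\omega+\alpha'F_{\omega'})\ge\frac{(\alpha+2\alpha')^2+(2\alpha+\alpha')^2}{12}\ge\frac{\alpha^2+\alpha'^2}{12}.$$
The variance is also at most $8(\alpha^2+\alpha'^2)$, and each summand of $F_\omega$ is at most $2/\sqrt J$ in absolute value.

By Lindeberg's theorem, every sequence of such pairs $(F_\omega,F_{\omega'})$ with $n\to\infty$ has a subsequence converging to a centered Gaussian whose covariance eigenvalues lie in $[1/12,8]$. These Gaussians give each quadrant a probability bounded away from zero. So $\Pr[F_\omega>0>F_{\omega'}]\ge c$ for all large $n$ and all crossing pairs. We have a packing of size $M\ge e^{cn\ln n}$.

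To obtain $K$ grades, draw $a$ uniformly from $\{1,\dots,K\}$, add $a$ to each of these $n'$ features, and set $x_n=-a$. This distribution is $K$-graded. Choose one of the $M$ rankings for each value of $a$. On grade $a$, add $ta$ to each of its first $n'$ summands, and let the last summand be $-n'ta$. For large $t$, every summand is nondecreasing across grades, and the added terms cancel. So each of the $M^K$ choices is realized by a monotone ranking.

Greedy selection gives at least $M^K/(2^KM^{K/2})\ge M^{K/4}$ choices that pairwise differ on at least half the grades. They form a packing of size $e^{cKn\ln n}$.

### 6.3 A Packing for Spread Features

Let $M=\lfloor(K-1)n\rfloor$. Draw $a$ uniformly from $\{1,\dots,M\}$, and then draw $y_1,\dots,y_n$ independently and uniformly from $(a-n,a)$. Set $x_i=y_i$ for $i\le n/2$, and $x_i=-y_i$ otherwise. Each feature has conditional density at most $1/n$ on a range of length at most $Kn$. So the distribution is $K$-spread.

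For $\omega\in\{1,3\}^{\lfloor n/2\rfloor\times M}$, extended by $\omega_{ik}=1$ for $k\le0$, define
$$H_\omega=\sum_{i\le n/2}\omega_{i,\lceil y_i\rceil}(4n)^{\lceil y_i\rceil}-\sum_{i>n/2}2(4n)^{\lceil y_i\rceil}.$$
Each summand is nondecreasing in $x_i$ on the range of that feature, so $H_\omega$ extends to a monotone ranking.

For $i\le n/2$ and $k\le M$, let $E_{ik}$ be the event that $a=k$ and exactly two indices $j$ have $\lceil y_j\rceil=k$, namely $i$ and one index above $n/2$. These events are disjoint, and each has probability at least
$$\frac1M\cdot\frac1n\cdot\frac12\Big(1-\frac1n\Big)^{n-2}\ge\frac1{6nM}.$$
On $E_{ik}$, the score $H_\omega$ is within $3n(4n)^{k-1}$ of $(\omega_{ik}-2)(4n)^k$. It is therefore positive exactly when $\omega_{ik}=3$. Pairwise crossing words now give a packing of size $e^{cKn^2}$. This completes the proof of Theorem 9. ■

## 7. Conclusion

Positive cumulative weights do regularize RankBoost without a margin or early stopping, provided that the features have some independent variation. Up to powers of $\log(1/\epsilon)$, we have determined the required sample size for independent features, for $K$-spread features with $K\ge2$, and for $K$-graded features when $\epsilon\le1/\ln(Kn)$. The bounds on $\Delta_m$ concern the level sets of the score, so they apply equally to classification by sums of stumps with monotonicity constraints.

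**The shape of the noise.** After rescaling, the distribution in Section 6.3 is a distribution on the unit cube plus independent *uniform* noise of width $\sigma=n/M$. It needs order $n^2/(\sigma\epsilon^2)$ examples. With *Gaussian* noise of the same width, Corollary 7 shows that about $n/(\sigma\epsilon^2)$ always suffice. The shape of the noise thus changes the exponent of $n$.

**Remaining questions.** Some power of $\log(1/\epsilon)$ is unavoidable. For two independent uniform features, the up-right matching theorem gives $\Delta_m=\Theta(m^{-1/2}\ln^{3/4}m)$ (Shor, 1986; Leighton and Shor, 1989). We have not determined the correct power for general $n$, or whether the second term in Theorem 6 is needed. Also, Theorem 9(b) concerns the whole class of monotone rankings. The gap for the particular ranking that RankBoost selects may be smaller.

## Appendix A. Gaussian Noise

We prove Corollary 7. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and put $\ell=\ln(n/\epsilon)$ and $h=c\sigma/\sqrt\ell$. For all real $x$ and $y$,
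$$\sum_{a\in h\mathbb Z}h\,\phi_{\sigma/\sqrt2}(a-y)\,\phi_{\sigma/\sqrt2}(x-a)=\phi_\sigma(x-y)\sum_{a\in h\mathbb Z}h\,\phi_{\sigma/2}\Big(a-\frac{x+y}2\Big).$$
By Poisson summation, the last sum is $1+O(e^{-\pi^2\sigma^2/(2h^2)})$, uniformly in $x$ and $y$. For small $c$, this is $1+O(\epsilon/n)$.

For $y\in[0,1]$, the weights $h\phi_{\sigma/\sqrt2}(a-y)$ of grid points outside $[-C\sigma\sqrt\ell,\,1+C\sigma\sqrt\ell]$ sum to $O(\epsilon/n)$. Discard these weights and normalize the rest. Then $N(y,\sigma^2)$ is within total variation distance $O(\epsilon/n)$ of a mixture of the distributions $N(a,\sigma^2/2)$, taken over a fixed set of $K=O(\ell/\sigma)$ grid points.

Apply this to each coordinate of a point drawn from the original distribution, and use the selected grid points as hidden grades. The noisy distribution is then within $O(\epsilon)$ of a $K$-graded one. Lemma 1, Theorem 6 and (1) finish the proof, after rescaling $\epsilon$. ■
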